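\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bu}{\mathbf{u}}

\title{Group distributionally robust optimization beyond convexity:\\ the sample complexity exponent of every loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

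\begin{abstract}
For convex losses, adaptive sampling makes the cost of $m$ groups additive in group distributionally robust optimization (DRO). We determine what replaces this law when one deterministic predictor is required and the loss is any continuous function on compact sets. The predictor and the benchmark may be scored by different losses, which covers approximation guarantees and list prediction. Every such pair of losses has an index $\kappa\in\{1,2,\dots,\infty\}$, defined by the existence of fault-tolerant voting rules. For classes of $2^d$ models with $d\ge m^2$ and small fixed accuracy, the sample complexity is $d\,m^{1/\kappa+o(1)}$ if $\kappa$ is finite, and at most $d\,m^{o(1)}$ otherwise. No other positive exponent occurs. When the two losses coincide, we obtain a dichotomy: either the loss is convex in the sense of Ky Fan and the cost is additive, or sampling all groups equally is essentially optimal.
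\end{abstract}

\section{Introduction}
A model with small average loss can still fail on some of the groups that make up a population. Group distributionally robust optimization (DRO) guards against this by minimizing the largest of $m$ group losses \citep{Sagawa}. Estimating each group separately multiplies the cost of learning by $m$. A central finding of the area is that this factor can be avoided. For convex problems, an algorithm that chooses which group to sample next pays only an additive price of about $m/\eps^2$ samples \citep{Soma,HJZ}.

These algorithms finish by averaging their iterates, and convexity is what turns the average into a model. Without convexity they return a lottery over models, and every model in the lottery may be poor for some group. This affects classification, prediction of short lists, and regression with truncated losses. The published results on removing the lottery concern particular losses or restricted algorithms. Which losses allow a single predictor to be learned cheaply, and what is the cost for the others?

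\paragraph{Contributions.}
Let $\cX$ be a countable input space, $Y$ a label space, and $P_1,\dots,P_m$ unknown distributions on $\cX\times Y$. An algorithm may adaptively request independent samples from any $P_i$. It competes with a class $\cH$ of at most $2^d$ models $h:\cX\to A$, which are scored by a loss $\ell:A\times Y\to[0,1]$. It outputs a predictor $f:\cX\to B$, which is scored by a loss $\ell':B\times Y\to[0,1]$. Write
\[
L_i(h)=\E_{P_i}[\ell(h(x),y)],\qquad L'_i(f)=\E_{P_i}[\ell'(f(x),y)].
\]
The goal is to achieve, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
\max_i L'_i(f)\le \OPT+\eps,\qquad\text{where }\OPT=\min_{h\in\cH}\max_i L_i(h).
\end{equation}
We call this problem \emph{single-predictor group DRO}. Training may be randomized, and $f$ may be any function. Let $T(d,m,\eps)$ be the least sample budget that suffices for every such class. We assume $d\ge1$, $m\ge2$, and the following.

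\begin{assumption}\label{ass}
The spaces $A,B,Y$ are compact metric spaces, possibly finite, and $\ell,\ell'$ are continuous. Some pair $(a_0,y_0)$ has $\ell(a_0,y_0)=0$. For each $a\in A$ there is $b\in B$ with $\ell'(b,\cdot)\le\ell(a,\cdot)$.
\end{assumption}

The last condition makes \eqref{eq:goal} feasible. We associate with $(\ell,\ell')$ an \emph{index} $\kappa\in\{1,2,\dots,\infty\}$ (Definition~\ref{def:agg}) and prove the following results.

\begin{itemize}
\item One generic algorithm uses $O(d\,m^{1/k}+m\min\{d,m\}\log^2m)$ samples for any fixed $\eps$ and any integer $1\le k\le\kappa$ (Theorem~\ref{thm:ub}).
\item If $\kappa<\infty$, every algorithm needs $d\,m^{1/\kappa-o(1)}$ samples (Theorem~\ref{thm:lb}). Hence, for every sufficiently small fixed $\eps$ and all $d\ge m^2$,
\[
T(d,m,\eps)=d\,m^{1/\kappa+o(1)}\qquad(m\to\infty).
\]
The positive exponents that losses can produce are therefore exactly $1,\frac12,\frac13,\dots$.
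\item We compute the index in the cases of Table~\ref{tab} (Theorem~\ref{thm:index}). In particular, when $\ell=\ell'$, convexity in the sense of \citet{Fan} is necessary and sufficient for the additive law.
\end{itemize}

\begin{table}[t]
\centering
\caption{Sample complexity for small fixed $\eps$ and $d\ge m^2$. Here $\alpha_k=2-\frac1{2k-1}$, so the breakpoints are $1,\frac53,\frac95,\frac{13}7,\dots$. The two additive bounds follow from \citet{HJZ}. The other rows follow from Theorems~\ref{thm:ub}--\ref{thm:lb}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
setting & index & $T(d,m,\eps)$\\
\midrule
\textbf{any pair of losses with finite index} & $\kappa$ & $d\,m^{1/\kappa+o(1)}$\\
\midrule
$\ell=\ell'$, convex-like & $\infty$ & $O(d+m\log m)$\\
$\ell=\ell'$, not convex-like & $1$ & $d\,m^{1+o(1)}$\\
lists of $s<|Y|$ labels & $s$ & $d\,m^{1/s+o(1)}$\\
classification with factor $\alpha\in[\alpha_k,\alpha_{k+1})$ & $k$ & $d\,m^{1/k+o(1)}$\\
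classification with factor $\alpha\ge2$ & $\infty$ & $O(d+m\log m)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our techniques}
\textbf{Algorithms.}
With about $d\,m^{1/k}$ samples, we can find any fixed number of models such that each group is served badly by fewer than $k$ of them. We then combine their predictions by a rule that tolerates $k-1$ faults. Frequent and rare inputs call for different rules. There are few frequent inputs, so we can make every model reliable on them, but the rule used there must be deterministic. On rare inputs the models may be faulty, but independent rounding lets us imitate a randomized rule. The index measures how many faults such a pair of rules can tolerate.

\textbf{Lower bound.}
We show that no algorithm does substantially better than voting. We build an instance with $n$ candidate solutions in which any good predictor can be decoded into a pair of rules tolerating $k$ faults. If no such pair exists, the instance has no good predictor. A change to the few groups attached to any one candidate makes it solvable, and noticing the change takes $\Omega(d)$ samples from those groups. This gives a bound of $\Omega(dn)$.

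The difficulty is to use only $n^{k+o(1)}$ groups, since listing all constraints on a voting rule would take far more. We let the groups see candidates only through short hash values. A local-to-global lemma for convex constraints (Lemma~\ref{lem:decode}) recovers the influential candidates from these values. A Ramsey argument then makes the decoded rule independent of the choice of hashes.

\subsection{Related work}
Additive bounds go back to realizable collaborative learning \citep{BHPQ}. \citet{Soma} and \citet{HJZ} proved them for convex group DRO. \citet{HJZ} also treated lotteries over finite classes, and \citet{Peng} and \citet{ZZCDL} extended this to VC classes.

The closest works concern deterministic predictors. \citet{NZ} obtained binary classifiers with any approximation factor above $2$ at nearly additive cost. \citet{ZZCDL} proved an $\Omega(dm/\eps^2)$ bound for algorithms that must output a member of $\cH$. \citet{LMZ} showed that derandomization is computationally hard, achieved it when all groups share the conditional label distribution, and left the statistical question open for unrestricted predictors. Our split into frequent and rare inputs, with independent rounding of the latter, follows their algorithm. Related derandomization questions for calibration are studied by \citet{NR} and \citet{LNR}.

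Our algorithm sorts groups by their number of failures, as in \citet{BHPQ}. \citet{HMQ} found overheads $m^{\Theta(1/r)}$ for a different reason, namely a limit of $r$ sampling rounds. Like them, we hide information in a random linear function.

Our voting rules are analogues of polymorphisms in promise constraint satisfaction \citep{BBKO}. The pivotal-voter argument for classification is adapted from \citet{AGH}. Lemma~\ref{lem:decode} is inspired by the ``baby PCP'' theorem of \citet{BK}, and its proof uses an energy argument of the kind familiar from regularity lemmas.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the finitely supported distributions on $S$. Losses of distributions are defined by taking expectations. We add a virtual action $*$ with $\ell(*,y)=\min_{a\in A}\ell(a,y)$. For $a\in A^K$ and $E\subseteq[K]$, the vector $a^E$ is $a$ with its entries in $E$ replaced by $*$. Hidden constants may depend on the losses, $k$ and $\eps$.

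\section{Examples contained in single-predictor group DRO}\label{sec:ex}

\paragraph{Exact optimization.}
Take $A=B$ and $\ell=\ell'$. Any continuous loss on compact metric spaces satisfies Assumption~\ref{ass} after shifting and scaling. Following \citet{Fan}, call $\ell$ \emph{convex-like} if for all $a,a'\in A$ and $\lambda\in[0,1]$ there is $a''\in A$ with
\begin{equation}\label{eq:cl}
\ell(a'',y)\le\lambda\ell(a,y)+(1-\lambda)\ell(a',y)\qquad\text{for all }y\in Y.
\end{equation}
Convex losses are convex-like. So is the sigmoid loss on an interval with labels $\pm1$. The zero-one loss is not, nor is the truncated loss $\min\{(a-y)^2,1\}$ on $[-1,1]^2$.

\citet{HJZ} use $O((d+m\log m)/\eps^2)$ samples to find a distribution on $\cH$ whose expected loss is at most $\OPT+\eps$ in every group. For a convex-like loss, repeated use of \eqref{eq:cl} at each input turns it into a single predictor.

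\paragraph{List prediction.}
Let $A=Y$ be finite and $\ell(a,y)=\one[a\ne y]$. Let $B$ consist of the subsets of $Y$ of size $s$, where $1\le s<|Y|$, and let $\ell'(b,y)=\one[y\notin b]$. Then \eqref{eq:goal} compares the top-$s$ error of $f$ with the best top-$1$ error in $\cH$.

\paragraph{Approximate classification.}
Let $A=B=Y$ be finite with $|Y|\ge2$. Take $\ell'(b,y)=\one[b\ne y]$ and $\ell=\alpha\ell'$ with $\alpha\ge1$. Then \eqref{eq:goal} asks for $\alpha$ times the optimal worst-group error, plus $\eps$. We omit the common scaling that puts both losses in $[0,1]$, as it does not affect the index. For $\alpha\ge2$, the plurality vote of the lottery above suffices.

\section{Algorithms}
Section~\ref{sec:gen} defines the index and gives the generic algorithm. Section~\ref{sec:spec} evaluates the index on the examples.

\subsection{Algorithm for general losses}\label{sec:gen}

\begin{definition}\label{def:agg}
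A \emph{$(k,\delta)$-aggregator} of arity $K$ is a pair of maps $F:A^K\to B$ and $\Phi:A^K\to\Delta(B)$ with the following property. For every $E\subseteq[K]$ with $|E|\le k$, there is $w^E\in\Delta([K])$ such that for all $a\in A^K$ and $y\in Y$,
\begin{align}
\ell'(F(a),y)&\le\textstyle\sum_t w^E_t\,\ell(a_t,y)+\delta,\label{eq:hard}\\
\ell'(\Phi(a),y)&\le\textstyle\sum_t w^E_t\,\ell(a^E_t,y)+\delta.\label{eq:soft}
\end{align}
The \emph{index} $\kappa$ is the least $k$ such that, for some $\delta>0$, no $(k,\delta)$-aggregator of any arity exists. If there is no such $k$, then $\kappa=\infty$.
\end{definition}

One should think of $E$ as the set of faulty voters. Inequality \eqref{eq:soft} bounds the loss of $\Phi$ without reference to their votes. Assumption~\ref{ass} provides a $(0,0)$-aggregator of arity one, so $\kappa\ge1$.

Algorithm~\ref{alg} turns an aggregator into a learner. It uses $\lambda=\ln(15Kkm)$ and $\tau=\gamma^2/\lambda$. For $X\subseteq\cX$, the function $h^X$ equals $h$ on $X$ and $*$ elsewhere.

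\begin{algorithm}[h]
\caption{Algorithm for single-predictor group DRO}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\gamma>0$ and a $(k-1,\gamma)$-aggregator $(F,\Phi)$ of arity $K$.
\STATE Draw $\lceil\tau^{-1}\ln(15m/\tau)\rceil$ samples per group. Let $X$ be the set of all inputs seen.
\STATE Draw $O(\min\{d,|X|\}+\log m)$ fresh samples per group. Let $\hat R_i(h)$ be the empirical mean of $\ell(h^X(x),y)$ in group $i$.
\STATE Set $E_i=\emptyset$ for all $i\in[m]$.
\FOR{$t=1,\dots,K$}
\STATE For each nonempty level $I_e=\{i:|E_i|=e\}$, set $s_e=\lceil|I_e|/(Km^{1/k})\rceil$.
\STATE Draw $\lceil(d/s_e+\lambda)/\gamma^2\rceil$ fresh samples from each $i\in I_e$. Let $\hat L_i$ be the empirical loss.
\STATE Let $h_t\in\cH$ minimize $\max_i\max\{\hat R_i(h),\hat L_i(h)\}$, and let $v_t$ be the minimum.
\STATE Estimate each $L_i(h_t)$ from $\lceil\lambda/\gamma^2\rceil$ fresh samples. If the estimate exceeds $v_t+2\gamma$, add $t$ to $E_i$.
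\STATE If some $|E_i|=k$, abort.
\ENDFOR
\STATE For $x\in X$, set $f(x)=F(h_1(x),\dots,h_K(x))$.
\STATE For $x\notin X$, draw $f(x)\sim\Phi(h_1(x),\dots,h_K(x))$ independently, once and for all.
\RETURN $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
Let $1\le k\le\kappa$ be an integer and $\eps\in(0,1)$. Algorithm~\ref{alg} with $\gamma=\eps/6$ achieves \eqref{eq:goal} with probability at least $2/3$, and
\[
T(d,m,\eps)=O\big(d\,m^{1/k}+m\min\{d,m\}\log^2m\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ub}. If $\kappa=\infty$, every $k$ is allowed, so $T(d,m,\eps)\le d\,m^{o(1)}$ for $d\ge m^2$. The theorem concerns samples only, since the algorithm searches over $\cH$.

\subsection{Algorithms for the examples}\label{sec:spec}
For lists, we take $K=s$ and output a list containing all the votes. For classification, we take $K=4k-3$, with the plurality vote for $F$ and a trimmed random vote for $\Phi$. The next theorem shows that these rules tolerate as many faults as possible. Its proof is in Appendix~\ref{app:index}.

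\begin{theorem}\label{thm:index}
The problems of Section~\ref{sec:ex} have the following indices.
\begin{enumerate}
\item[(a)] For exact optimization, $\kappa=\infty$ if $\ell$ is convex-like, and $\kappa=1$ otherwise.
\item[(b)] For lists of size $s$, $\kappa=s$.
\item[(c)] For approximate classification, $\kappa=k$ if $2-\frac1{2k-1}\le\alpha<2-\frac1{2k+1}$, and $\kappa=\infty$ if $\alpha\ge2$.
\end{enumerate}
\end{theorem}

\section{Lower bound for single-predictor group DRO}\label{sec:lb}
Theorem~\ref{thm:ub} gives the exponent $1/\kappa$. Our main result is that this exponent is optimal for every pair of losses.

\begin{theorem}[Lower bound]\label{thm:lb}
Suppose $\kappa<\infty$. There is $\eps_0>0$, depending only on the losses, with the following property. For every $\zeta>0$ there is $m_0$ such that
\[
T(d,m,\eps)\ge d\,m^{1/\kappa-\zeta}\qquad\text{for all }m\ge m_0,\ d\ge2\log_2m,\ \eps\le\eps_0.
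\]
\end{theorem}

Uniform sampling uses $O(m(d+\log m)/\eps^2)$ samples. So for a loss that is not convex-like and any $d\ge2\log_2m$, adaptive sampling saves at most a factor $m^{o(1)}$ in exact optimization at small fixed accuracy.

The bound also applies to the average of the $s$ largest group losses considered by \citet{Soma}. Repeating each group $s$ times turns that average into the maximum, which gives $d\,(m/s)^{1/\kappa-o(1)}$ as $m/s\to\infty$.

\paragraph{Proof Outline.}
Let $k=\kappa$. The candidates are the $n=Q^\beta$ polynomials of degree less than $\beta$ over a field of size $Q$. An input records one action for each candidate. Each input comes in a \emph{hard} version, which is a single point, and a \emph{soft} version, which is spread over many points. A predictor thus acts as a deterministic rule on hard inputs and as a randomized rule on soft ones.

Each group has at most $k$ candidates as \emph{owners}. It demands that the predictor do about as well as the worst candidate, where owners are charged only $\ell(*,y)$ on soft inputs. Given its owners, a group has one of $Q^{O(1)}$ descriptions, with an exponent independent of $\beta$. Hence $m=n^{k+O(1/\beta)}$. From a predictor meeting all demands we decode a $k$-fault aggregator, so no such predictor exists. On the other hand, planting a secret in the groups of one owner lets that owner really attain $\ell(*,y)$. The algorithm must then search for the owner. Appendix~\ref{app:lb} has the details.

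\section{Conclusion}
For large model classes, one integer attached to the losses determines the exponent of $m$ in group DRO, and fault-tolerant voting attains it. Three questions remain open. We have not determined the dependence on $\eps$. For $2\le\kappa<\infty$, our bounds match only when $d\ge m^{2-1/\kappa}$, up to factors $m^{o(1)}$. Finally, we do not know whether the index can be computed from a finite loss table.

\appendix
\section{Preliminaries on Ramsey theory and local decoding}

We use the following standard result.

\begin{lemma}[Product Ramsey theorem; see \citealp{GRS}]\label{lem:ramsey}
For all positive integers $p,r,s$ there is $q$ such that, for every $p'\le p$ and every coloring of $[q]^{p'}$ with $r$ colors, some product of $p'$ subsets of $[q]$, each of size $s$, is monochromatic.
\end{lemma}

The second tool concerns a Boolean circuit with gates of fan-in at most two. Let $J$ be the set of all its input strings. The \emph{wires} are the input bits and the gates, viewed as functions on $J$. A set $U$ of wires partitions $J$ into \emph{$U$-cells} according to the values of those wires. A \emph{$U$-set} is a union of $U$-cells.

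\begin{lemma}[Local decoding]\label{lem:decode}
Let $\rho\in(0,1]$ and $M=\lceil100/\rho^2\rceil$, and let $c\ge3$ and $r\ge1$ be integers. Let $\cC$ be a finite family of closed convex subsets of $\Delta(J)$ in which every subfamily of at most $3^Mr$ members has a common point. For every wire set $U$, there are a wire set $U^+\supseteq U$ with $|U^+\setminus U|\le Mc$ and a set $\Omega\subseteq J$ with $|\Omega|\le1/\rho$ that have the following property.

For any set $V$ of at most $c$ wires, every subfamily of at most $r$ members of $\cC$ has a common point $w$ such that $w(S)\le2\rho$ whenever $S$ is a $(U^+\cup V)$-set that lies in one $U^+$-cell and avoids $\Omega$.
\end{lemma}

\begin{proof}
Put $\xi=\rho^2/100$. Throughout, $V$ and $V'$ are sets of at most $c$ wires. Let $\|w\|_U^2=\sum_Cw(C)^2$, summed over the $U$-cells $C$. For $w\in\Delta(J)$, this cannot increase when $U$ grows. For $s\le3^Mr$ define
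\[
\phi(U,s)=\max_{\cS\subseteq\cC,\ |\cS|\le s}\ \min_{w\in\bigcap\cS}\|w\|_U^2\in(0,1].
\]
Start from $(U,3^Mr)$. While some $V$ has $\phi(U\cup V,s/3)\le\phi(U,s)-\xi$, replace $(U,s)$ by $(U\cup V,s/3)$. This happens fewer than $M$ times. So we stop at $(U^+,s)$ with $s\ge3r$, having added at most $Mc$ wires. Let $\phi^*=\phi(U^+,s)$.

For each $V$, let $\cS_V$ attain $\phi(U^+\cup V,s/3)$, and define the convex set
\[
W_V=\Big\{w\in\bigcap\cS_V:\|w\|^2_{U^+}\le\phi^*\Big\}.
\]
By the definition of $\phi^*$, any three sets $W_V$ have a common point. So do any two of them together with at most $r$ members of $\cC$. Since the process stopped,
\[
\phi^*-\xi<\|w\|^2_{U^+\cup V}\le\|w\|^2_{U^+}\le\phi^*\qquad(w\in W_V).
\]
This has two consequences.
\begin{enumerate}
\item[(i)] For $w,w'\in W_V$, the midpoint lies in $W_V$, and the parallelogram law gives $\|w-w'\|^2_{U^+\cup V}<4\xi$. So $w$ and $w'$ differ by less than $\rho/5$ on each $(U^+\cup V)$-cell.
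\item[(ii)] Let $w\in W_V$, let $C$ be a $U^+$-cell, and let $C'$ be a heaviest $(U^+\cup V)$-cell inside it. Then $w(C)\,w(C\setminus C')\le\|w\|^2_{U^+}-\|w\|^2_{U^+\cup V}<\xi$.
\end{enumerate}

Fix $w^0\in W_\emptyset$, and call a $U^+$-cell $C$ \emph{heavy} if $w^0(C)\ge\rho$. Let $C$ be heavy and $w\in W_\emptyset\cap W_V$. By (i), $w(C)>4\rho/5$. By (ii), $w(C\setminus C')<\rho/80$, so $w(C')>3\rho/4$. By (i), every other point of $W_\emptyset\cap W_V$ gives $C'$ mass above $\rho/2$, and therefore selects the same subcell. Denote this subcell by $C^V$. If $V\subseteq V'$, a point of $W_\emptyset\cap W_V\cap W_{V'}$ shows that $C^{V'}\subseteq C^V$.

Assign to each wire $u$ its value on $C^{\{u\}}$. If $V$ consists of a gate and its inputs, these wires take their assigned values on the nonempty cell $C^V$. So the assignment respects every gate, and it is the computation of the circuit on some input $\omega_C$. It follows that $\omega_C\in C^V$ for every $V$. Let $\Omega=\{\omega_C:C\text{ heavy}\}$.

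Finally, choose $w\in W_\emptyset\cap W_V$ in the given members of $\cC$. A set $S$ as in the statement lies either in a cell that is not heavy, or in $C\setminus C^V$ for a heavy $C$. Its mass is below $6\rho/5$ in the first case and below $\rho/80$ in the second.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
The aggregator exists because $k-1<\kappa$. Let $h^*$ be an optimal model, and let $R_i(h)=\E_{P_i}[\ell(h^X(x),y)]\le L_i(h)$. Write $P_i(x)$ for the probability of input $x$ in group $i$. Each of the following statements fails with probability at most $1/15$.
\begin{enumerate}
\item \emph{$X$ contains every $x$ with $P_i(x)\ge\tau$ for some $i$.} There are at most $m/\tau$ such inputs, and each is missed with probability at most $\tau/(15m)$.
\item \emph{$|\hat R_i(h)-R_i(h)|\le\gamma$ for all $i$ and $h$.} Round actions to a finite subset of $A$ so that losses change by at most $\gamma/4$. This leaves $2^{O(\min\{d,|X|\})}$ functions $h^X$. Apply Hoeffding's inequality at accuracy $\gamma/2$ and a union bound.
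\item \emph{In every round and level, each $h$ has $L_i(h)>\hat L_i(h)+\gamma$ for fewer than $s_e$ groups $i\in I_e$.} The groups are sampled independently. So one round and level fails with probability at most $2^dm^{s_e}\exp(-2d-2s_e\lambda)\le1/(15Kk)$.
\item \emph{In every round and group, $\hat L_i(h^*)\le\OPT+\gamma$, and the fresh estimate of $L_i(h_t)$ has error at most $\gamma$.} The failure probability is at most $3Km\exp(-2\lambda)$.
\end{enumerate}

Assume all four. Comparing with $h^*$ gives $v_t\le\OPT+\gamma$. Hence $R_i(h_t)\le\OPT+2\gamma$ for all $i$, and $L_i(h_t)\le\OPT+4\gamma$ whenever $t\notin E_i$.

If $t$ is added to $E_i$, then $L_i(h_t)>v_t+\gamma\ge\hat L_i(h_t)+\gamma$. So at most $s_e-1<|I_e|/(Km^{1/k})$ groups leave a nonempty level $I_e$ in one round. Let $m_e$ count the groups that ever reach level $e$. Then $m_0=m$, and $m_{e+1}<m_e\,m^{-1/k}$ whenever $m_e>0$. Thus $m_k<1$, and the algorithm does not abort.

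Fix $i$ and let $w=w^{E_i}$. Apply \eqref{eq:hard} on $X$ and \eqref{eq:soft} off $X$. Taking the expectation over the final rounding,
\[
\E[L'_i(f)]\le\sum_{t\in E_i}w_tR_i(h_t)+\sum_{t\notin E_i}w_tL_i(h_t)+\gamma\le\OPT+5\gamma.
\]
The contributions of the inputs $x\notin X$ to $L'_i(f)$ are independent and lie in $[0,P_i(x)]$. Also $\sum_{x\notin X}P_i(x)^2\le\tau$. By Hoeffding's inequality, some $L_i'(f)$ exceeds $\OPT+6\gamma$ with probability at most $m\exp(-2\gamma^2/\tau)\le1/15$. The total failure probability is at most $1/3$.

The first step uses $O(m\log^2m)$ samples, which also bounds $|X|$. The second step therefore uses $O(m\min\{d,m\}\log^2m)$. Since $|I_e|/s_e\le Km^{1/k}$, the loop uses $O(d\,m^{1/k}+m\log m)$. \qed

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}
Given an aggregator, call a weight vector \emph{valid} if \eqref{eq:hard} holds with it for all $a$ and $y$. The valid vectors form a convex set that contains every $w^E$.

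\paragraph{(a) Exact optimization.}
Suppose $\ell$ is convex-like. Take $K\ge k/\delta$ and uniform weights, and let $F(a)=\Phi(a)$ be an action whose loss is at most the average loss of $a_1,\dots,a_K$ for every label. This is a $(k,\delta)$-aggregator, so $\kappa=\infty$.

Conversely, suppose $(1,\delta)$-aggregators exist along a sequence $\delta\to0$. We show that $\ell$ is convex-like. For each aggregator, let $t$ be a heaviest coordinate of $w^\emptyset$, and put $\bar w=(w^\emptyset+w^{\{t\}})/2$. Pass to a subsequence along which $\bar w_t$ converges.

If the limit is $1$, then $w^{\{t\}}_t\to1$. So \eqref{eq:soft} gives distributions on $A$ whose loss is at most $\ell(*,y)+o(1)$ for all $y$. For any finite set of labels, summing these bounds gives actions whose total excess over $\ell(*,y)$ tends to zero. By compactness, one action is optimal for all those labels. By compactness again, one action is optimal for all labels in $Y$, and \eqref{eq:cl} holds.

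Otherwise, eventually $\bar w_t\le1-\theta$ for a fixed $\theta\in(0,1/4]$. All other entries of $\bar w$ are at most $3/4$. So some set of coordinates has $\bar w$-mass in $[\theta,1-\theta]$: take one entry of size at least $\theta$ if there is one, and add entries greedily if not. Put $a$ on this set and $a'$ elsewhere in \eqref{eq:hard}. Passing to a limit gives \eqref{eq:cl} for one $\lambda^*\in(0,1)$ and all $a,a'$. The set of $\lambda$ for which \eqref{eq:cl} always holds is closed and contains $0$ and $1$. It is also stable under $(\lambda,\lambda')\mapsto\lambda^*\lambda+(1-\lambda^*)\lambda'$. Hence it is $[0,1]$.

\paragraph{(b) Lists.}
Take $K=s$, let $F(a)=\Phi(a)$ contain all the votes, and let $w^E$ be a point mass outside $E$. This is an $(s-1,0)$-aggregator.

Now consider an $(s,\delta)$-aggregator. No valid vector gives mass above $\delta$ to each of $s+1$ disjoint sets. Otherwise, let these sets vote for distinct labels, and apply \eqref{eq:hard} to one of those labels that $F(a)$ omits.

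Put $\theta=(s+1)\delta$, and call a set \emph{large} if some valid vector gives it mass above $\theta$. By averaging valid vectors, there are no $s+1$ disjoint large sets. So the set $E$ of coordinates that are large on their own has size at most $s$. The $w^E$-mass outside $E$ is at most $2(s+1)\theta$, since otherwise we could greedily form $s+1$ disjoint sets with masses in $(\theta,2\theta]$. By \eqref{eq:soft}, $\Phi(a)$ omits each label with probability at most $2(s+1)^2\delta+\delta$. But among any $s+1$ labels, one is omitted with probability at least $1/(s+1)$. This is a contradiction for small $\delta$.

\paragraph{(c) Classification.}
Let $\alpha\ge2-\frac1{2k-1}$. Put $K=4k-3$, $r=2k-1$ and $c=k-1$, so that $K=r+2c$ and $\alpha/K\ge1/r$. Use uniform weights, and let $n_y$ count the votes for $y$. Let $F$ be the plurality vote. If $F(a)\ne y$, at least $r$ votes are wrong, which gives \eqref{eq:hard}.

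Let $\Phi(a)$ give each $y$ probability at least $\min\{1,(n_y-c)_+/r\}$. These numbers sum to at most one. This is clear if at most one is positive, and otherwise their sum is at most $(K-2c)/r=1$. The error of $\Phi(a)$ on $y$ is then at most $(K-n_y-c)_+/r$, which gives \eqref{eq:soft} for $|E|\le c$. Thus $\kappa\ge k$. In particular, $\kappa=\infty$ for $\alpha\ge2$.

Now let $\alpha<2-\frac1{2k+1}$. Consider a $(k,\delta)$-aggregator with $\delta$ so small that $\theta:=(1-\delta)/\alpha>\frac{2k+1}{4k+1}$. Restrict votes and labels to two values $0$ and $1$, and replace every other output by $0$. Identify a vote vector with its set $S$ of ones. For every valid $w$,
\[
F(S)=1\ \Rightarrow\ w(S)\ge\theta,\qquad F(S)=0\ \Rightarrow\ w(S)\le1-\theta.
\]
Call a coordinate \emph{pivotal} if $F$ depends on it. By the display, each pivotal coordinate has weight at least $2\theta-1>\frac1{4k+1}$.

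If there are at least $2k$ pivotal coordinates, let $Z$ consist of $2k$ of them. Then $w(Z)>1-\theta$, so $F(Z)=1$. Otherwise let $Z$ consist of all of them, so that $F(Z)=F([K])=1$. In both cases $|Z|\le2k$, and $w(Z)\ge\theta$ for every valid $w$.

Split $Z$ into sets $Z_1,Z_2$ of size at most $k$. Inequality \eqref{eq:soft} with $E=Z_2$ and $y=0$ shows that $\Phi(Z_2)$ outputs $1$ with probability at most $\delta$. With $E=Z_1$ and $y=1$, it shows that $\Phi(Z_2)$ outputs $0$ with probability at most $\alpha(1-\theta)+\delta=\alpha-1+2\delta$. Hence $2\le\alpha+3\delta$, which is false for small $\delta$. \qed

\section{Omitted Proofs in Section~\ref{sec:lb}}\label{app:lb}
We prove Theorem~\ref{thm:lb}. Let $k=\kappa$, and fix $\delta\in(0,1)$ such that no $(k,9\delta)$-aggregator exists. Set $\eps_0=\delta^2/2$.

By uniform continuity, there are finite sets $A_0\subseteq A$ and $Y_0\subseteq Y$ such that rounding an action to $A_0$, or a label to $Y_0$, changes every loss by at most $\delta$. It follows that
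\begin{equation}\label{eq:none}
\text{no pair $(F,\Phi)$ satisfies Definition~\ref{def:agg} for $(k,6\delta)$ on $A_0^K\times Y_0$.}
\end{equation}
Indeed, rounding the votes would extend such a pair to a $(k,9\delta)$-aggregator. The rounding costs $\delta$ for the actions and $2\delta$ for the label.

\subsection{The instances}

\paragraph{Constants.}
Set
\begin{gather*}
\rho=\frac{\delta}{2k},\qquad M=\lceil100/\rho^2\rceil,\qquad \Lambda=\sum_{e=0}^k\lceil1/\rho\rceil^e,\qquad s=\Lambda\lceil1/\rho\rceil,\\
c_p=(k+1)s\,(M+1)^{\Lambda-p}\quad(0\le p\le\Lambda),\qquad r=2|Y_0|\,|A_0|^{2^{c_0}+ks},\qquad N=\lceil3^Mr/\delta\rceil.
\end{gather*}
These depend only on the losses, and they satisfy
\begin{equation}\label{eq:budget}
c_p=(k+1)s+M\sum_{p'>p}c_{p'}.
\end{equation}
Next fix a positive integer $\beta$. Let $q$ be given by Lemma~\ref{lem:ramsey} for dimension $ks$, with $\lceil1+1/\delta\rceil^r$ colors and sets of size $\lceil k\beta/\delta\rceil$. Finally, let $Q$ be a power of two that is large in terms of all these constants.

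\paragraph{Candidates.}
Let $\bF$ be the field of size $Q$, and fix $I\subseteq\bF$ of size $q$. Let $J$ be the set of the $n=Q^\beta$ polynomials over $\bF$ of degree less than $\beta$, identified with all bit strings of length $\beta\log_2Q$. Fix a circuit with input $j\in J$ that has a wire $\one[j(u)=z]$ for each $u\in I$ and $z\in\bF$. For large $Q$, it needs at most $Q^2$ wires.

\paragraph{Inputs and models.}
Fix a finite field $\bG$ with $|\bG|\ge\max\{|Y_0|/\delta,13\}$, and identify $Y_0$ with a subset of $\bG$. Let $D\ge1$. The input space consists of a dummy input $\bot$, a \emph{hard} input for each function $x:J\to A_0$, and \emph{soft} inputs $(x,v,z)$ with $v\in\bG^D$ and $z\in\bG$.

For each $y\in Y_0$, choose $a_y\in A$ with $\ell(a_y,y)=\ell(*,y)$. The class $\cH$ has one model for each $j\in J$ and $\sigma\in\bG^D$:
\[
h_{j,\sigma}(\bot)=a_0,\qquad h_{j,\sigma}(x)=x(j),\qquad
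h_{j,\sigma}(x,v,z)=\begin{cases}a_y&\text{if }z-\langle\sigma,v\rangle=y\in Y_0,\\ x(j)&\text{otherwise.}\end{cases}
\]

\paragraph{Tests.}
Let $O\subseteq J$ with $|O|\le k$. A \emph{test of $O$} is specified by
\begin{itemize}
\item a type, hard or soft, and a label $y\in Y_0$;
\item a set $U$ of at most $c_0$ wires;
\item elements $\omega_1,\dots,\omega_e\in O$ with $0\le e\le k$, repetitions allowed, and sets $I_1,\dots,I_e\subseteq I$ of size $\lceil k\beta/\delta\rceil$;
\item a function $g:\{0,1\}^U\times\{0,1\}^e\to A_0$.
\end{itemize}
The test draws independent uniform $u_i\in I_i$ and forms the function
\[
x(j)=g\big(U(j),\,(\one[j(u_i)=\omega_i(u_i)])_{i\le e}\big),
\]
where $U(j)$ lists the values of the wires in $U$. A hard test outputs the example $(x,y)$. A soft test outputs $((x,v,z),y)$ with independent uniform $v$ and $z$.

For a test $\psi$, let $\cost'_\psi(f)$ be the expected $\ell'$-loss of a predictor $f$ on its output. For a candidate $j$, let $\cost_\psi(j)=\ell(*,y)$ if the test is soft and $j\in O$. In all other cases let $\cost_\psi(j)=\E[\ell(x(j),y)]$. Extend both costs linearly to mixtures of tests of $O$.

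\paragraph{Groups.}
There is one group for each $O$ and each list of $N$ tests of $O$. Its \emph{owners} are the elements of $O$. Let $\mu$ be the uniform mixture of the list, and put $\nu=\max_j\cost_\mu(j)+\delta\in[\delta,2]$. In the \emph{null instance}, the group draws from $\mu$ with probability $\delta/\nu$, and returns $(\bot,y_0)$ otherwise.

Each $O$ has at most $C_\beta Q^{2c_0}$ tests, where $C_\beta$ does not depend on $Q$. For large $Q$, the number of groups is therefore at most
\begin{equation}\label{eq:count}
(n+1)^k(C_\beta Q^{2c_0})^N\le Q^{k\beta+C},\qquad C:=2c_0N+1.
\end{equation}
Note that $C$ does not depend on $\beta$.

The \emph{planted instance} $(j,\sigma)$ differs from the null instance in one way: in the groups owned by $j$, soft tests use $z=\langle\sigma,v\rangle+y$. On these tests $h_{j,\sigma}$ has loss $\ell(*,y)$. On all other tests it predicts $x(j)$ with probability at least $1-\delta$. So its loss in each group is at most $(\delta/\nu)(\cost_\mu(j)+\delta)\le\delta$. Hence
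\begin{equation}\label{eq:opt}
\OPT\le\delta\quad\text{in every planted instance.}
\end{equation}

\subsection{The null instance has no good predictor}

\begin{lemma}\label{lem:null}
In the null instance, every $f:\cX\to B$ has loss above $\delta+\eps_0$ in some group.
\end{lemma}

\begin{proof}
Suppose that $f$ has loss at most $\delta+\eps_0$ in every group. We construct a pair that contradicts \eqref{eq:none}.

\emph{Step 1: local weights.}
Since $\ell'\ge0$, every group gives
\[
\cost'_\mu(f)\le\nu(1+\eps_0/\delta)\le\max_j\cost_\mu(j)+2\delta.
\]
The weights of any mixture of at most $3^Mr$ tests of $O$ can be rounded to multiples of $1/N$ with $\ell_1$-error at most $\delta$. So the same inequality, with $3\delta$ in place of $2\delta$, holds for every such mixture. Let $\cC_O$ be the family of sets
\begin{equation}\label{eq:constraint}
\big\{w\in\Delta(J):\ \cost'_\psi(f)\le\E_{j\sim w}[\cost_\psi(j)]+3\delta\big\},\qquad\psi\text{ a test of }O.
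\end{equation}
By the minimax theorem, every subfamily of at most $3^Mr$ members of $\cC_O$ has a common point.

\emph{Step 2: influential candidates.}
We process owner sets from a queue, each distinct set once. The queue initially contains only $\emptyset$, and the current wire set is empty. To process the $p$th set $O$, apply Lemma~\ref{lem:decode} to $\cC_O$ and the current wire set, with $c=c_p$. This yields a new current wire set $U_O$ and a set $\Omega_O$. If $|O|<k$, add $O\cup\{\omega\}$ to the queue for each $\omega\in\Omega_O\setminus O$.

At most $\Lambda$ sets are processed. So $\Omega=\bigcup_O\Omega_O$ has size at most $s$, and it contains every processed $O$. Add at most $s$ input wires to the final wire set so that the elements of $\Omega$ lie in distinct cells, and call the result $U$. By \eqref{eq:budget},
\begin{equation}\label{eq:room}
|U|+ks\le c_0,\qquad |U\setminus U_O|+ks\le c_p\quad\text{for the $p$th set $O$.}
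\end{equation}

\emph{Step 3: the voting rules.}
The set of voters $\cK$ consists of the $U$-cells and the pairs in $\Omega\times[k]$. Thus $|\cK|\le2^{c_0}+ks$.

Let $\bu\in I^{\Omega\times[k]}$. Say that $j$ \emph{matches} $(\omega,i)$ if $j$ lies in the $U$-cell of $\omega$ and $j(u_{\omega,i})=\omega(u_{\omega,i})$. For $E'\subseteq\Omega\times[k]$, define $\pi_{\bu,E'}:J\to\cK$ as follows. If $j$ matches a pair outside $E'$, send it to the one with least $i$. Otherwise send $j$ to its $U$-cell.

For $a\in A_0^{\cK}$, define the input $x_{\bu,a}$ by $x_{\bu,a}(j)=a_{\pi_{\bu,\emptyset}(j)}$. Let $F_\bu(a)=f(x_{\bu,a})$, and let $\Phi_\bu(a)$ be the law of $f(x_{\bu,a},v,z)$ for uniform $v$ and $z$. Color $\bu$ by the at most $r$ integers
\[
\lfloor\ell'(F_\bu(a),y)/\delta\rfloor,\qquad\lfloor\ell'(\Phi_\bu(a),y)/\delta\rfloor\qquad(a\in A_0^\cK,\ y\in Y_0).
\]
By the choice of $q$, there are sets $I_{\omega,i}\subseteq I$ of size $\lceil k\beta/\delta\rceil$ whose product is monochromatic. Fix $\bu$ in this product, and set $F=F_\bu$ and $\Phi=\Phi_\bu$.

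\emph{Step 4: weights for a set of faults.}
Let $E\subseteq\cK$ with $|E|\le k$. Let $S_E$ be the set of $\omega$ that occur in a pair of $E$. Start from $O=\emptyset$, and keep adding an element of $(\Omega_O\cap S_E)\setminus O$ while one exists. Since $|S_E|\le k$, all sets visited were processed in Step 2. We end with
\begin{equation}\label{eq:closed}
\Omega_O\cap S_E\subseteq O.
\end{equation}
Put $E'=E\cap(O\times[k])$ and $\pi=\pi_{\bu,E'}$. Let $U'$ consist of $U$ and the wires $\one[j(u_{\omega,i})=\omega(u_{\omega,i})]$ for the pairs $(\omega,i)\notin E'$.

For each $a\in A_0^\cK$, $y\in Y_0$ and type, consider the following experiment. Obtain $\bu'$ from $\bu$ by redrawing $u_{\omega,i}$ uniformly from $I_{\omega,i}$ for each $(\omega,i)\in E'$, and use the function $x_{\bu',a}$. By \eqref{eq:room}, this is a test of $O$ with wire set $U'$. There are at most $r$ of these tests. Let $w\in\Delta(J)$ be the common point of their sets \eqref{eq:constraint} that Lemma~\ref{lem:decode} provides for $V=U'\setminus U_O$. This choice of $V$ is allowed by \eqref{eq:room}.

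We claim that
\begin{equation}\label{eq:small}
w(\pi^{-1}(E))\le2k\rho=\delta.
\end{equation}
Each $\pi^{-1}(t)$ is a $U'$-set inside one $U_O$-cell. So it suffices to show that $\pi(\omega)\notin E$ for every $\omega\in\Omega_O$. If $\pi(\omega)$ is a pair, it is some $(\omega,i)\notin E'$. Were this pair in $E$, then \eqref{eq:closed} would give $\omega\in O$, and so $(\omega,i)\in E'$. If $\pi(\omega)$ is a cell, then all $k$ pairs $(\omega,i)$ lie in $E'$, so $E$ contains no cell. This proves the claim.

Let $w^E\in\Delta(\cK)$ be the image of $w$ under the map that sends $j\notin O$ to $\pi(j)$, and $\omega\in O$ to $(\omega,1)$.

\emph{Step 5: verification.}
Consider the tests for a given $a$ and $y$. Because $\bu'$ has the same color as $\bu$, the cost of $f$ is at least $\ell'(F(a),y)-\delta$ on the hard test, and at least $\ell'(\Phi(a),y)-\delta$ on the soft test.

A candidate $j\notin O$ agrees with each $\omega\in O$ at fewer than $\beta$ field elements. So under $\bu'$ it matches a pair of $E'$ with probability at most $\delta$. When it matches none, $x_{\bu',a}(j)=a_{\pi(j)}$. Its cost on either test is therefore at most $\ell(a_{\pi(j)},y)+\delta$. An owner $\omega\in O$ has cost $\ell(a_{(\omega,1)},y)$ on the hard test and $\ell(*,y)$ on the soft test.

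Substituting into \eqref{eq:constraint} for the hard test gives
\[
\ell'(F(a),y)\le\sum_tw^E_t\,\ell(a_t,y)+5\delta.
\]
For the soft test, \eqref{eq:constraint} and \eqref{eq:small} give
\[
\ell'(\Phi(a),y)\le\sum_{j\notin O}w(j)\,\ell(a_{\pi(j)},y)+w(O)\,\ell(*,y)+5\delta\le\sum_tw^E_t\,\ell(a^E_t,y)+6\delta.
\]
The maps $F$ and $\Phi$ do not depend on $E$, so this contradicts \eqref{eq:none}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
Consider an algorithm that achieves \eqref{eq:goal} for $\cH$ with $T$ samples, for some $\eps\le\eps_0$. Let $\Pr_0$ refer to the null instance, and $\Pr_j$ to the planted instance $(j,\sigma)$ with uniform $\sigma$. Let $T_j$ count the requests to groups owned by $j$. Let $\mathcal G_j$ be the event that $T_j>D$, or that the output has loss at most $\delta+\eps_0$ in every group not owned by $j$. Those groups are the same under $\Pr_0$ and $\Pr_j$. By \eqref{eq:opt}, $\Pr_j(\mathcal G_j)\ge2/3$.

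Generate the soft examples of the groups owned by $j$ from a tape of pairs $(v,z')$, setting $z=z'+y$. Under $\Pr_0$ the pairs are independent and uniform. Under $\Pr_j$ the vectors $v$ are independent and uniform, and $z'=\langle\sigma,v\rangle$. The event $\mathcal G_j$ is determined by the first $D$ pairs and by randomness common to both cases. Given that the first $D$ vectors are linearly independent, the first $D$ pairs have the same law in both cases. These vectors are dependent with probability at most $\sum_{i<D}|\bG|^{i-D}\le1/12$. Hence $\Pr_0(\mathcal G_j)\ge7/12$ for every $j$.

In the null instance, Lemma~\ref{lem:null} shows that the output fails in some group. So the second alternative in $\mathcal G_j$ can hold only for the at most $k$ owners of that group. Also $\sum_jT_j\le kT$. Averaging over $j$ gives
\[
\frac7{12}\le\frac kn+\frac{kT}{nD}.
\]
For $n\ge3k$, this yields $T\ge nD/(4k)$.

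Given $\zeta>0$, choose $\beta$ with $\beta/(k\beta+C)>1/k-\zeta/2$. For large $m$, let $Q$ be the largest power of two with $Q^{k\beta+C}\le m$. By \eqref{eq:count} there are at most $m$ groups, and we fill the rest with point masses on $(\bot,y_0)$. Take $D=\lfloor d/(2\log_2|\bG|)\rfloor$. Since $n\le m\le2^{d/2}$, we have $|\cH|\le n|\bG|^D\le2^d$. Finally, $n\ge2^{-\beta}m^{1/k-\zeta/2}$ and $D=\Omega(d)$. Therefore $T\ge d\,m^{1/k-\zeta}$ for all large $m$. \qed

\end{document}
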